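# Fictitious play in zero-sum stochastic games: a counterexample and a criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Schoenmakers, Flesch and Thuijsman (2007) showed that their fictitious play process for stochastic games can fail to converge, and left the zero-sum case open. We show that it fails in a zero-sum $2\times2\times2$ game with a unique stationary equilibrium. The game has the transitions and the starting actions of their example, and ties may be broken in any way. We then consider all irreducible transition laws in which the two players have equally many actions in each state. We determine for which of these laws the process approaches the set of equilibria for all zero-sum payoffs and after every finite opening. This happens if and only if a certain graph on the states has no cycle through two or more states and no loop at a state with three or more actions.

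**Keywords** Zero-sum games · Stochastic games · Fictitious play

## 1 Introduction

A two-player stochastic game (Shapley 1953) has a finite set of states $S$ and finite action sets $A_s$ and $B_s$ for each $s\in S$. An action pair $(a,b)$ in state $s$ yields a payoff to each player and leads to state $t$ with probability $p_s(t|a,b)$. We call $p$, together with the sets on which it is defined, the *transition law*. In a zero-sum game player 2 pays $r_s(a,b)$ to player 1.

Stationary strategies are written $f=(f_s)_{s\in S}$ and $g=(g_s)_{s\in S}$, where $f_s$ and $g_s$ are mixed actions. The law is *irreducible* if every pair $(f,g)$ induces an irreducible Markov chain. The invariant distribution $\mu(f,g)$ is then a smooth function whose coordinates are bounded away from zero. The limiting average reward of player 1 is
$$\gamma(f,g)=\sum_{s\in S}\mu_s(f,g)\,r_s(f_s,g_s).$$
Every stationary strategy admits a pure stationary best reply.

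Schoenmakers et al. (2007) defined the following *fictitious play process*. At stage $n$ the players choose pure stationary strategies $a(n)$ and $b(n)$. Put
$$f(n)=\frac1n\sum_{k=1}^n a(k),\qquad g(n)=\frac1n\sum_{k=1}^n b(k),$$
where the averages are taken in each state separately. Then $a(n+1)$ is a best reply to $g(n)$, and $b(n+1)$ is a best reply to $f(n)$. In the *standard start*, $a(1)$ and $b(1)$ select the first action in every state. We also consider processes with an *opening*, in which the choices at finitely many initial stages are prescribed. The process converges if $(f(n),g(n))$ does.

With one state this is the process of Brown (1951). Robinson (1951) proved that it approaches the optimal strategies in zero-sum games, and Shapley (1964) found a $3\times3$ bimatrix game in which it cycles. Schoenmakers et al. (2007) obtained cycling in a non-zero-sum $2\times2\times2$ stochastic game, that is, with two players, two states and two actions per player in each state. They asked whether the process converges in zero-sum games, and which payoff or transition structures make it converge.

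The convergence results that we know of for zero-sum stochastic games concern other processes. Vrieze and Tijs (1982), Leslie et al. (2020), Sayin et al. (2022a,b) and Baudin and Laraki (2022) treat discounted games. Their players reply in auxiliary matrix games, built from separately updated estimates of the continuation payoffs. Pérolat et al. (2018) prove convergence of an actor-critic version in multistage games, where no state is visited twice. For extensive-form games, Heinrich et al. (2015) recover the classical guarantees by weighting the averages with realization probabilities. None of these results decides the two questions above.

In this paper we answer the first question in the negative (Theorem 1). For zero-sum payoffs and arbitrary openings, we also answer the question on transition structures, for all irreducible laws in which the players have equally many actions in each state (Theorem 2). As in Shapley (1964) and Schoenmakers et al. (2007), nonconvergence is proved by exhibiting a cyclic pattern of runs.

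## 2 The example

Let $4.9999\le c<5$ and consider the zero-sum game with payoff matrices
$$
\text{state 1: }\begin{pmatrix}0&1\\ c&0\end{pmatrix},\qquad
\text{state 2: }\begin{pmatrix}0&c\\ 1&0\end{pmatrix}.
$$
In both states the top row leads to states 1 and 2 with probabilities $(0.9;0.1)$, and the bottom row with probabilities $(0.1;0.9)$. This is the transition law used by Schoenmakers et al. (2007). It is irreducible, controlled by player 1 alone, and independent of the current state. We take $c$ just below 5 to avoid ties in the early stages.

In each state, call the row and the column containing $c$ *special*, and call the other two actions *base* actions. If the special actions in state $s$ have probabilities $x_s$ and $y_s$, then
$$\gamma=\frac{c}{c+1}+\frac1{c+1}\sum_s\mu_s\,\big((c+1)x_s-1\big)\big((c+1)y_s-1\big).\tag{1}$$
Thus the probabilities $1/(c+1)$ guarantee the value $c/(c+1)$ to either player. Against any other stationary strategy, the opponent can make every summand weakly favorable to himself and one of them strictly so. Hence the stationary equilibrium is unique.

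**Theorem 1** *In this zero-sum game the fictitious play process with the standard start does not converge, however ties are broken. The unique stationary equilibrium is not even a limit point of the process.*

## 3 The criterion

**Definition 1** Let $p$ be irreducible. State $s$ *influences* state $t$ at a pair of pure stationary strategies if some change of the action pair in $s$ alone changes $\mu_t$. The *influence graph* has an arc $s\to t$ if this happens at some pair. A *loop* is an arc $s\to s$. A *cycle* is a directed cycle through at least two states.

**Theorem 2** *Let $p$ be an irreducible transition law with $|A_s|=|B_s|$ for all $s$.*

1. *Suppose the influence graph has no cycle, and no loop at a state with three or more actions. Then, for all zero-sum payoffs, every fictitious play process with any opening converges to the set of stationary equilibria.*
2. *Otherwise there are zero-sum payoffs with a unique stationary equilibrium, and an opening, such that no fictitious play process with this opening converges or has the equilibrium as a limit point. With the same opening, convergence also fails in every game, zero-sum or not, whose payoffs and transitions are sufficiently close to these.*

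The criterion is especially simple for two states. If $q_s$ is the probability of leaving state $s$, then $\mu_1=q_2/(q_1+q_2)$. So $s$ influences both states if $q_s$ depends on the actions, and neither state otherwise.

**Corollary** *For an irreducible $2\times2\times2$ law, fictitious play converges to the set of stationary equilibria for all zero-sum payoffs and all openings if and only if the transitions in at least one state are independent of the actions. For an irreducible two-state law with $|A_s|=|B_s|\ge3$ in both states, it does so if and only if the transitions in both states are independent of the actions.*

Theorem 1 is proved in Sect. 4, and the two parts of Theorem 2 in Sects. 5 and 6.

## 4 The proof for the example

We write 1 for a special action and 0 for a base action. Let $X_s$ and $Y_s$ be the numbers of special actions chosen in state $s$ by players 1 and 2 up to stage $n$. With $t$ denoting the other state, put
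$$w_s=(c+1)X_s-n,\qquad u_s=(c+5)Y_s-4Y_t-n.$$
Player 2 does not affect the transitions, so (1) gives her best replies:

**(R1)** Player 2 plays 1 in state $s$ if $w_s<0$, and 0 if $w_s>0$.

Let $z_s=(c+1)Y_s-n$. Up to a common increasing affine transformation, the four pure stationary strategies of player 1 earn
$$v_{00}=-5(z_1+z_2),\quad v_{10}=cz_1-9z_2,\quad v_{01}=cz_2-9z_1,\quad v_{11}=5c(z_1+z_2).\tag{2}$$
Here $v_{10}-v_{00}=(c+1)u_1$, $v_{01}-v_{00}=(c+1)u_2$ and $z_1+z_2=u_1+u_2$. This gives:

**(R2)** If $u_t<0$ and $u_1+u_2<0$, then player 1 plays 0 in state $t$. In state $s$ he plays 1 if $u_s>0$, and 0 if $u_s<0$.

We say that the process is *at rest* if $u_1,u_2<0<w_1,w_2$. Suppose it is at rest and $X_s<X_t$. Let the players keep to $(0,0)$ in state $t$ and follow the signs of $u_s$ and $w_s$ in state $s$. In one stage, $u_s$ changes by $c+4$ if player 2 plays 1 and by $-1$ otherwise. Likewise $w_s$ changes by $c$ if player 1 plays 1 and by $-1$ otherwise.

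So in state $s$ they play $(0,0)$ up to some stage $n_1$, then $(0,1)$ up to $n_2$, then $(1,1)$ up to $n_3$, then $(1,0)$ up to $n_4$, and then $(0,0)$ again. We call the three middle runs a *burst* and denote their lengths by $I,J,K$. However ties are broken,
$$w_s(n_1)=-o_1,\quad u_s(n_2)=o_2,\quad w_s(n_3)=o_3,\quad u_s(n_4)=-o_4,$$
with $o_1,o_4\in[0,1]$, $o_2\in[0,c+4]$ and $o_3\in[0,c]$. Consequently
$$cJ=I+o_1+o_3,\qquad K=(c+4)J+o_2+o_4.\tag{3}$$
The increments $\Delta X=J+K$ and $\Delta Y=I+J$ of $X_s$ and $Y_s$ therefore satisfy
$$(c+5)J\le\Delta X\le(c+5)(J+1),\qquad (c+1)(J-1)\le\Delta Y\le(c+1)J.\tag{4}$$
With $X_s$ taken before the burst, we also have
$$n_4=(c+1)X_s+o_1+I+\Delta X\le(c+1)X_s+15J+10.\tag{5}$$

**Lemma 1** *Suppose that $J\ge2$ and $n_4+1<(c+1)X_t$, however ties are broken. Then the fictitious play process makes such a burst and is at rest at stage $n_4+1$.*

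*Proof* Up to stage $n_4+1$ we have $w_t>0$ by assumption, and $u_t<0$ because $u_t$ decreases. By (R1) and (R2) it remains to check that $u_1+u_2<0$. This is clear when $u_s\le0$. From $n_2$ to $n_4$ the sum is largest at $n_3$. There $u_s\le K\le9J+10$ and $u_t\le-5\Delta Y\le-29(J-1)$, so the sum is negative. □

Let $X^k$ and $Y^k$ be the counts in the state of the $k$-th burst just before that burst. Let $J_k$ be its value of $J$, and put $D_k=X^{k+1}-X^k$.

**Lemma 2** *The process makes twelve bursts, alternately in states 2 and 1, with the following data.*

| $k$ | $X^k$ | $Y^k$ | $n_1$ | $I$ | $J$ | $n_4$ |
|---|---|---|---|---|---|---|
| 1 | 5 | 0 | 30 | 5 | 2 | 62 |
| 2 | 19 | 2 | 114 | 14 | 3 | 162 |
| 3 | 32 | 7 | 192 | 23 | 5 | 274 |
| 4 | 53 | 19 | 318 | 30 | 7 | 420 |
| 5 | 91 | 35 | 546 | 47 | 10 | 696 |
| 6 | 125 | 56 | 750 | 63 | 13 | 952 |
| 7 | 194 | 92 | 1164 | 86 | 18 | 1432 |
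| 8 | 264 | 132 | 1584 | 117 | 24 | 1946 |
| 9 | 376 | 196 | 2256 | 155 | 32 | 2738 |
| 10 | 509 | 273 | 3054 | 207 | 42 | 3688 |
| 11 | 703 | 383 | 4218 | 276 | 56 | 5062 |
| 12 | 936 | 522 | 5616 | 362 | 73 | 6710 |
| 13 | 1271 | 715 | | | | |

*Proof* The standard start gives $(X_1,X_2)=(0,1)$ and $(Y_1,Y_2)=(1,0)$. At stage 2, player 1 plays 1 in both states and player 2 plays 1 in state 1 only. Then $(Y_1,Y_2)=(2,0)$, and as long as this holds the four numbers in (2) are, up to errors below $0.1$ for $n\le 20$,
$$10n-60,\qquad 60+4n,\qquad 4n-108,\qquad 300-50n.$$
So player 1 plays 1 in both states at stages $3,4,5$, and in state 1 only at stages $6,\dots,20$. By (R1), player 2 plays 0 in both states at stages $3,\dots,20$. At stage 20 we have $(X_1,X_2)=(19,5)$ and $u_1=2c-10<0$, and the process is at rest.

For counts between 1 and $9999$, we have $w_s>0$ if $6X_s-n\ge1$ and $w_s<0$ otherwise. Similarly, $u_s>0$ if $10Y_s-4Y_t-n\ge1$ and $u_s<0$ otherwise. Hence
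$$n_1=6X^k,\qquad I=\Big\lfloor\frac{n_1-10Y^k+4Y^{k+1}}9\Big\rfloor+1,\qquad J=\Big\lfloor\frac I5\Big\rfloor+1,$$
$$Y^{k+2}=Y^k+I+J,\qquad n_4=10Y^{k+2}-4Y^{k+1},\qquad X^{k+2}=X^k+n_4-n_1-I.$$
These formulas give the table, and each of the twelve bursts satisfies the conditions of Lemma 1. □

**Lemma 3** *The bursts alternate between the states forever, and for all $k\ge11$*
$$J_k\ge56,\qquad 1.2\le J_{k+1}/J_k\le1.45,\qquad D_k\ge2.6J_k,\qquad D_{k+1}\ge2.6J_{k+1}.\tag{6}$$

*Proof* For $k=11$ this follows from the table. Assume (6) for some $k$, so that $J_{k+1}\ge67$. By (4),
$$D_{k+2}=D_k+\Delta X_{k+1}-\Delta X_k\ge D_k+(c+5)(J_{k+1}-J_k-1)\ge2.6J_k+1.66J_{k+1}-10.\tag{7}$$
In particular $D_{k+2}>0$, so the next burst is due in the state $s$ of burst $k$. We use plain symbols for burst $k$ and primes for this next burst.

At stage $n_4$ we have $w_s=o_3+cK$ and $u_s=-o_4$. Therefore $n_1'-n_4=o_3+cK+o_1'$, and
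$$-u_s(n_1')=o_4+o_3+cK+o_1'+4\Delta Y_{k+1}.$$
Now use $(c+4)I'=o_2'-u_s(n_1')$ and apply (3) to both bursts. This gives
$$c(c+4)(J_{k+2}-J_k)=4\Delta Y_{k+1}+\big[co_2+o_3+(c+1)o_4+(c+5)o_1'+o_2'+(c+4)o_3'\big].$$
The bracket lies in $[0,120]$. By (4),
$$0.53(J_{k+1}-1)\le J_{k+2}-J_k\le0.534J_{k+1}+2.7.$$
It follows that
$$1.2<\frac1{1.45}+0.53-\frac{0.53}{67}\le\frac{J_{k+2}}{J_{k+1}}\le\frac1{1.2}+0.534+\frac{2.7}{67}<1.45.$$
Also $2.6J_{k+2}\le2.6J_k+1.39J_{k+1}+7.02$. This is at most $D_{k+2}$, by (7) and $J_{k+1}\ge67$. Finally,
$$(c+1)D_{k+2}\ge15.59J_{k+2}>15J_{k+2}+11.$$
So by (5) and Lemma 1 the burst does take place, and (6) holds for $k+1$. □

*Proof of Theorem 1* The numbers $J_k$ grow geometrically, so (4) gives $X^{k+1}=O(J_k)$. Thus $n=O(J_k)$ up to the start of burst $k+1$.

Let burst $k\ge11$ take place in state $s$. During this burst, $w_t\ge0.59J_k-10$ by (5) and (6). From its end to the start of the next burst, $w_s\ge(c+1)D_{k+1}-1\ge15J_k$. Hence $\max_s w_s(n)/n$ is eventually bounded away from zero. Since $w_s(n)/n=(c+1)x_s(n)-1$, the equilibrium is not a limit point.

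Moreover, $w_1(n)/n$ tends to zero along the starts of the bursts in state 1. It stays away from zero along the starts of the bursts in state 2. So the process does not converge. □

## 5 The proof of convergence

Fix a reference pair of pure stationary strategies, with transition matrix $P^0$ and invariant distribution $\mu^0$. For each state $t$, choose a vector $h^t$ with $h^t-P^0h^t=1_t-\mu^0_t\mathbf 1$, where $1_t$ is the indicator of $t$. Define the bilinear functions
$$M_{st}(f_s,g_s)=\big(p_s(\cdot|f_s,g_s)-P^0_s\big)h^t,\qquad Z_s=1-M_{ss}.$$
Multiplying the equation for $h^t$ by $\mu(f,g)$ gives a form of the perturbation formula of Schweitzer (1968):
$$\mu_t(f,g)=\mu^0_t+\sum_s\mu_s(f,g)\,M_{st}(f_s,g_s).\tag{8}$$
If only the actions in $s$ are changed, then $\mu_t-\mu_t^0=\mu_sM_{st}$. So $s$ influences $t$ at the reference pair exactly when $M_{st}\not\equiv0$. Taking $t=s$ shows that $Z_s>0$.

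**Lemma 4** *Suppose the influences at the reference pair contain no cycle. Then the states can be numbered so that*
$$\mu_s(f,g)=C_s/Z_s(f_s,g_s),$$
*where $C_s$ is bounded away from zero and depends only on the actions in states $t<s$. In particular, the influence graph has no cycle, and it has a loop at $s$ exactly when $Z_s$ is not constant.*

*Proof* Number the states so that $M_{ts}\equiv0$ for $t>s$. By (8), $\mu_sZ_s=\mu^0_s+\sum_{t<s}\mu_tM_{ts}$. Now use induction on $s$. □

We need two known results.

- For an irreducible zero-sum game there are a number $v$ and a vector $h$ such that each matrix game $G_s(a,b)=r_s(a,b)+\sum_tp_s(t|a,b)h_t-h_s-v$ has value 0 (Hoffman and Karp 1966).
- Suppose that in a zero-sum matrix game each player chooses, at stage $n+1$, an $\varepsilon_n$-best reply to the opponent's action frequencies, where $\varepsilon_n\to0$. Then the frequencies converge to the sets of optimal strategies (Leslie and Collins 2006; see also Van der Genugten 2000).

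**Lemma 5** *Let $G$ be a matrix game with value 0, and let $Z$ be a positive matrix of the same size. Assume that $Z$ is constant or that the size is $2\times2$. Suppose that $a(n+1)$ maximizes $G(a,g(n))/Z(a,g(n))$ and $b(n+1)$ minimizes $G(f(n),b)/Z(f(n),b)$, both up to $o(1)$. Then all limit points of $f(n)$ and $g(n)$ are optimal, and $G(a(n+1),g(n))$ and $G(f(n),b(n+1))$ tend to 0.*

*Proof* By the second result above, it suffices to show that both players choose $o(1)$-best replies in $G$. This is clear for constant $Z$. In the $2\times2$ case it is enough, by symmetry, to consider player 1.

We always have $\max_aG(a,g(n))\ge0$. We claim that $\min_aG(a,g(n))\le o(1)$. This is immediate unless some $g$ gives both rows a positive payoff.

If such a $g$ exists, then an optimal $f^*$ has a positive payoff against some column, say column 2. Then column 1 is optimal and has nonpositive entries, so column 2 has positive entries. Player 2 therefore eventually chooses only column 1, and the claim follows.

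Up to $o(1)$, the better row thus has a nonnegative payoff and the worse row a nonpositive one. If the two payoffs differ by $\delta$, the two ratios differ in the same direction by at least $\delta/\max Z-o(1)$. Hence the worse row is chosen only when $\delta=o(1)$. □

*Proof of Theorem 2, part 1* We use backward induction over the states, as is customary for multistage games (cf. Pérolat et al. 2018). Number the states as in Lemma 4. By invariance of $\mu$,
$$\gamma(f,g)=v+\sum_t\mu_t(f,g)\,G_t(f_t,g_t).\tag{9}$$
Assume that the conclusions of Lemma 5 hold for $G_t$ in all states $t>s$. Evaluate (9) at $(a(n+1),g(n))$, and change the action of player 1 in state $s$.

The terms with $t<s$ do not change. The terms with $t>s$ are $o(1)$ both before and after the change. The remaining term is $C_sG_s/Z_s$, and $C_s$ does not change. So $a_s(n+1)$ maximizes $G_s/Z_s$ against $g_s(n)$ up to $o(1)$. The corresponding statement holds for player 2.

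By the assumption on loops, $Z_s$ is constant or has size $2\times2$. Hence Lemma 5 applies in state $s$.

Every limit point of the process thus consists of optimal strategies of the games $G_s$. By (9) it is a stationary equilibrium. □

## 6 The proof of nonconvergence

We shall arrange $m$ small $2\times2$ games in a ring. They make their bursts in turn, as in the example, and each burst enlarges the next burst of one neighbor. The first step is to find the ring. Indices are taken modulo $m$.

**Lemma 6** *Suppose the condition in part 1 of Theorem 2 fails. Then there are a pair of pure stationary strategies (the base pair), a number $m\ge2$, states $s_1,\dots,s_m$, and non-base actions $a^i\in A_{s_i}$, $b^i\in B_{s_i}$ with the following properties.*

- *If $s_i=s_j$ and $i\ne j$, then $a^i\neq a^j$ and $b^i\ne b^j$.*
- *For $j\ne i$, at least one of the two unilateral deviations from the base pair, to $a^i$ or to $b^i$, changes $\mu_{s_j}$ if and only if $j=i+1$.*

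*Proof* First suppose there is a loop at a state $s$ with at least three actions. For suitable actions in the other states, $\mu_s$ is not constant along some row or column in $s$. This row or column contains an entry that differs from two others. Take the corresponding cell as the base cell, and let $m=2$ and $s_1=s_2=s$. Use those two deviations for one player, and any two non-base actions for the other.

Now suppose there is a cycle. By Lemma 4, there is a cycle among the influences at a single pair. Among all pairs and all such cycles, choose a cycle $s_1\to\dots\to s_m\to s_1$ of minimal length, and use its pair as the reference pair. By minimality the cycle has no chords at any pair at which it occurs. It remains to arrange that each of its arcs is realized by a unilateral deviation.

Suppose the arc $s\to t$ is not realized in this way. Denote the base actions by 0. There is a cell $(a,b)$ in $s$ with $M_{st}(a,b)\ne0$, whereas $M_{st}(a,0)=0$. Make $(a,0)$ the base cell in $s$. Then the unilateral deviation to $b$ changes $\mu_t$.

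Let $s'\to t'$ be another arc of the cycle. Switch from the new base pair to some cell in $s'$, and let $\Delta$ be the resulting change of $\mu$. Formula (8), with the old reference pair, gives
$$\Delta_{t'}=\Delta_sM_{st'}(a,0)+\mu_{s'}M_{s't'},$$
where $\mu_{s'}$ is taken after the switch. If $t'\neq s$, then $M_{st'}(a,0)=0$. If $t'=s$, the equation reads $Z_s(a,0)\Delta_s=\mu_{s'}M_{s's}$. In both cases the same cells in $s'$ change $\mu_{t'}$ as before.

We can therefore repair the arcs one at a time. Then we choose $a^i$ and $b^i$ so that one of them realizes $s_i\to s_{i+1}$. □

We call the actions $a^i$ and $b^i$ *special*, and all other non-base actions *superfluous*. A stationary strategy without superfluous actions is described by the probabilities of its special actions. We write these as $x\in\mathbb R^m$ for player 1 and $y\in\mathbb R^m$ for player 2. Let $e_i$ be the $i$-th unit vector, and abbreviate $\mu_{s_i}$ to $\mu_i$.

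For $j\ne i$ put
$$k^0_{ij}=\frac{\mu_j(e_i,0)-\mu_j(0,0)}{\mu_i(e_i,0)},\qquad l^0_{ij}=\frac{\mu_j(0,e_i)-\mu_j(0,0)}{\mu_i(0,e_i)}.$$
By Lemma 6 both numbers vanish unless $j=i+1$. Moreover, we can fix $\rho>0$ such that $d_i=k^0_{i,i+1}-\rho\, l^0_{i,i+1}\ne0$ for all $i$. Let $\kappa=|d_1\cdots d_m|^{1/m}$. Then there are nonzero numbers $c^0_i$ with
$$d_i\,c^0_{i+1}=\kappa\,|c^0_i|.\tag{10}$$
Let $\sigma_i$ be the sign of $c_i^0$, and put $c_i=c^0_i(1+\varepsilon\xi_i)$. The constants $\xi_i$ are chosen below, and $\varepsilon>0$ is then taken small.

The payoff in state $s$ is
$$r_s(a,b)=\sum_{i:\,s_i=s}c_i\,(1_{a=a^i}-\varepsilon)(1_{b=b^i}-\rho\varepsilon)-1_{a\text{ superfluous}}+1_{b\text{ superfluous}}.$$
Put $x^*=\varepsilon\mathbf 1$ and $y^*=\rho\varepsilon\mathbf 1$. Without superfluous actions,
$$\gamma(x,y)=\sum_jc_j\,\mu_j(x,y)\,(x_j-x_j^*)(y_j-y^*_j).\tag{11}$$
Both $x^*$ and $y^*$ guarantee 0, and against them a superfluous action loses. By the argument of Sect. 2, $(x^*,y^*)$ is the unique stationary equilibrium.

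Next we compute the best replies. For $j\neq i$ let
$$k_{ij}(y)=\varepsilon\frac{c_j}{c_i}\,\frac{\mu_j(e_i,y)-\mu_j(0,y)}{(1-\varepsilon)\mu_i(e_i,y)+\varepsilon\mu_i(0,y)},\qquad
l_{ij}(x)=\rho\varepsilon\frac{c_j}{c_i}\,\frac{\mu_j(x,e_i)-\mu_j(x,0)}{(1-\rho\varepsilon)\mu_i(x,e_i)+\rho\varepsilon\mu_i(x,0)}.$$
In the remaining definitions, sums over $j$ omit $j=i$. Put
$$\hat y_i=\rho\varepsilon\Big(1-\sum_jk_{ij}(y^*)\Big),\qquad \hat x_i=\varepsilon\Big(1-\sum_jl_{ij}(x^*)\Big).$$
At stage $n$, with frequencies $x=x(n)$ and $y=y(n)$, define
$$u_i=\frac n{\hat y_i}\Big(y_i-y_i^*-\sum_jk_{ij}(y)(y_j-y^*_j)\Big),\qquad w_i=\frac n{\hat x_i}\Big(x_i-x_i^*-\sum_jl_{ij}(x)(x_j-x^*_j)\Big).$$
By (11), $\gamma(e_i,y)-\gamma(0,y)$ is a positive multiple of $\sigma_iu_i$. Likewise, $\gamma(x,e_i)-\gamma(x,0)$ is a positive multiple of $\sigma_iw_i$.

We introduce the *clocks* $\alpha_i=nx_i/\hat x_i$ and $\beta_i=ny_i/\hat y_i$. A clock advances, by $1/\hat x_i$ or $1/\hat y_i$, exactly when its special action is played. In terms of the clocks,
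$$u_i=\beta_i-n-\sum_j\bar k_{ij}\beta_j+n\Phi_i(y),\qquad w_i=\alpha_i-n-\sum_j\bar l_{ij}\alpha_j+n\Psi_i(x),\tag{12}$$
where
$$\bar k_{ij}=k_{ij}(y^*)\frac{\hat y_j}{\hat y_i}=\varepsilon k^0_{ij}\frac{c_j}{c_i}+O(\varepsilon^2),\qquad \bar l_{ij}=l_{ij}(x^*)\frac{\hat x_j}{\hat x_i}=\rho\varepsilon l^0_{ij}\frac{c_j}{c_i}+O(\varepsilon^2),$$
$$\Phi_i(y)=-\hat y_i^{-1}\sum_j\big(k_{ij}(y)-k_{ij}(y^*)\big)(y_j-y_j^*),$$
and $\Psi_i$ is defined analogously. All $O$- and $o$-terms refer to $\varepsilon\to0$. They are uniform in the stage, the history and the breaking of ties.

The functions $k_{ij}/\hat y_i$ have derivatives that are bounded uniformly in $\varepsilon$. So for $R\ge\varepsilon^2$ and $|y-y^*|\le R$,
$$\Phi_i(y)=O(R^2),\qquad\nabla\Phi_i(y)=O(R).\tag{13}$$
Recall that $y(n+1)-y(n)=(b(n+1)-y(n))/(n+1)$. If (13) applies with $R=O(\varepsilon)$, the change of $n\Phi_i$ in one stage is therefore
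$$O(R\varepsilon)\ \text{ if player 2 plays }0,\qquad O(R)\ \text{ otherwise}.\tag{14}$$
The same estimates hold for $\Psi_i$ and player 1.

It remains to choose the $\xi_i$. Let
$$\kappa_i=\frac{\sigma_i\sum_j(\bar k_{ij}-\bar l_{ij})}{(1-\hat x_i)(1-\hat y_i)}.$$
This is a smooth function of $(\varepsilon,c_1,\dots,c_m)$, and it equals $\varepsilon d_ic_{i+1}/|c_i|+O(\varepsilon^2)$. By (10),
$$\kappa_i=\kappa\varepsilon+\kappa\varepsilon^2(\xi_{i+1}-\xi_i+\chi_i)+O(\varepsilon^3),\tag{15}$$
with constants $\chi_i$ that do not depend on $\xi$. For $i=1,\dots,m$ define
$$\theta_i=\min\Big\{k^0_{i,i+1}\frac{c^0_{i+1}}{c^0_i},\ \rho\, l^0_{i,i+1}\frac{c^0_{i+1}}{c^0_i}\Big\}+\frac{\kappa}{m}\Big(i-\frac12\Big).$$
As an exception to the cyclic convention, put $\theta_{m+1}=\theta_1+\kappa$. The differences $\xi_{i+1}-\xi_i$ can be any numbers with sum zero. We choose them so that
$$\xi_{i+1}-\xi_i+\chi_i+\theta_{i+1}-\theta_i\quad\text{does not depend on } i.\tag{16}$$

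**Definition 2** Let $N\ge\varepsilon^{-6}$. A history of $\lceil N\rceil$ stages without superfluous actions is *$N$-regular* if at its last stage, for all $i$,
$$\alpha_i=Ne^{\varepsilon(\theta_i+\delta_i)},\qquad|\alpha_i-\beta_i|\le\varepsilon^{11/4}N,$$
where the vector $\delta$ has Euclidean norm $\|\delta\|\le\varepsilon^{1/2}$.

Such histories exist for large $N$. Indeed, the conditions only prescribe, approximately, how often each special action occurs, and each of these numbers is $O(\varepsilon N)$.

Fix an $N$-regular history and put $T=\kappa\varepsilon N$. *Slot* $i$ consists of the stages $n$ with $(i-1)T/m\le n-N<iT/m$, except that slot $m$ is prolonged by $T/(4m)$.

We first study a *restricted process*. For $n$ in slot $i$, each player chooses either $0$ or $e_i$ for stage $n+1$. Player 1 chooses $e_i$ if $\sigma_iu_i>0$, and $0$ if $\sigma_iu_i<0$. Player 2 chooses $e_i$ if $\sigma_iw_i<0$, and $0$ if $\sigma_iw_i>0$. Ties are broken arbitrarily.

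**Lemma 7** *For small $\varepsilon$, the restricted process makes one burst in each slot $i$, and this burst advances $\alpha_i$ and $\beta_i$ by $T+o(T)$. Throughout the slots, $|x-x^*|$ and $|y-y^*|$ are $O(\varepsilon^2)$. Every fictitious play continuation of the history is a restricted process during the slots.*

*Proof* Whenever all clocks are $N+O(\varepsilon N)$, we have $|x-x^*|,|y-y^*|=O(\varepsilon^2)$. Then (10), (12) and (13) give, for each $j$ whose clocks have not yet moved,
$$\max\{u_j,w_j\}=N+\Big(j-\frac12\Big)\frac Tm-n+o(T),\qquad\sigma_j(w_j-u_j)=T+o(T).\tag{17}$$
Once both clocks of $j$ have advanced by $T+o(T)$, the same holds with $T$ added to the right side of the first equation.

We proceed by induction on the slot $i$. Take $\sigma_i=1$. The case $\sigma_i=-1$ follows by interchanging the players, and hence $u$ with $w$.

Whatever is played in the slot, (14) applies with $R=O(\varepsilon)$. So in one stage $u_i$ changes by $(1+o(1))/\hat y_i$ if player 2 plays $e_i$, and by $-1+o(1)$ otherwise. Similarly, $w_i$ changes by $(1+o(1))/\hat x_i$ if player 1 plays $e_i$, and by $-1+o(1)$ otherwise. Each run ends when one of these functions reaches zero. The overshoot is $O(1/\varepsilon)$, which is $O(\varepsilon^5N)$.

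By (17), the pair $(0,0)$ is played until $w_i$ reaches zero at a stage $n_1=N+(i-\frac12)T/m+o(T)$. At this stage $u_i=-T+o(T)$. The following runs come next, with all entries given up to a factor $1+o(1)$.

| run | last stage | length | function reaching zero | other function at that stage |
|---|---|---|---|---|
| $(0,e_i)$ | $n_2$ | $\hat y_iT$ | $u_i$ | $w_i=-\hat y_iT$ |
| $(e_i,e_i)$ | $n_3$ | $\hat x_i\hat y_iT$ | $w_i$ | $u_i=\hat x_iT$ |
| $(e_i,0)$ | $n_4$ | $\hat x_iT$ | $u_i$ | $w_i=T$ |

At most $3T/(4m)+o(T)$ stages of the slot remain, so $(0,0)$ is played until its end. Both clocks have advanced by $T+o(T)$. This proves the first two assertions.

For the last assertion, let $n$ be in slot $i$ and put $\eta=y-y^*$. The table gives $\sigma_iu_i\le O(\varepsilon T)$. For $j\ne i$, (17) gives $\sigma_ju_j\le-T/(5m)$. Since $\eta_j=\hat y_ju_j/n+O(\varepsilon^3)$ for all $j$, there is a constant $\omega>0$ with
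$$c_i\eta_i\le O(\varepsilon^3),\qquad c_j\eta_j\le-\omega\varepsilon^2\quad(j\neq i).$$
Consider a pure stationary strategy of player 1 against $y$. Each summand of (11) is bounded above by $O(\varepsilon^3)$. If the strategy uses some $a^j$ with $j\ne i$, or a superfluous action, then its reward is at most $-\omega'\varepsilon^2$ for some constant $\omega'>0$. This is because all state frequencies are bounded away from zero. The strategy $0$, on the other hand, earns $O(\varepsilon^3)$.

So every best reply is $0$ or $e_i$, and the sign of $\sigma_iu_i$ decides between them. The same argument applies to player 2. The assertion follows by induction on the stage. □

**Lemma 8** *For small $\varepsilon$, every fictitious play continuation of an $N$-regular history passes through an $N'$-regular history with $N'=N+T+o(T)$.*

*Proof* We compute the burst in slot $i$ more precisely, again for $\sigma_i=1$. By Lemma 7 we may now use (13) and (14) with $R=O(\varepsilon^2)$. Let $D=(n_3-n_2)/(\hat x_i\hat y_i)$.

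Between $n_2$ and $n_4$, player 2 plays $e_i$ at $O(\varepsilon^3N)$ stages and plays $0$ at $O(\varepsilon^2N)$ stages. So $n\Phi_i$ changes by $O(\varepsilon^5N)$. Also $u_i=O(\varepsilon^5N)$ at both $n_2$ and $n_4$. By (12), and by the same argument for $w_i$ between $n_1$ and $n_3$,
$$n_4-n_2=\hat x_iD+O(\varepsilon^5N),\qquad n_3-n_1=\hat y_iD+O(\varepsilon^5N).$$
Therefore
$$\text{both }\alpha_i\text{ and }\beta_i\text{ advance by }D+O(\varepsilon^4N),\tag{18}$$
and $n_4-n_1=(\hat x_i+\hat y_i-\hat x_i\hat y_i)D+O(\varepsilon^5N)$.

Insert this and (12) into $u_i(n_4)-w_i(n_1)=O(\varepsilon^5N)$. With all clocks read at the start of the slot, we obtain
$$(1-\hat x_i)(1-\hat y_i)D=\sigma_i\Big[\alpha_i-\beta_i+\sum_j(\bar k_{ij}\beta_j-\bar l_{ij}\alpha_j)\Big]+O(\varepsilon^4N).$$
Interchanging the players shows that this formula and (18) also hold for $\sigma_i=-1$.

By regularity and (18), $\alpha_j-\beta_j=O(\varepsilon^{11/4}N)$ for all $j$. For $j\ne i+1$, the coefficients $\bar k_{ij}$ and $\bar l_{ij}$ are $O(\varepsilon^2)$, and $\alpha_j-\alpha_{i+1}=O(\varepsilon N)$. Hence
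$$D=\kappa_i\alpha_{i+1}+O(\varepsilon^{11/4}N).\tag{19}$$
For $i<m$, the clock $\alpha_{i+1}$ has not yet moved. For $i=m$, it has been multiplied by $1+\kappa\varepsilon+O(\varepsilon^2)$, by (19) for slot 1. In both cases
$$\alpha_{i+1}/\alpha_i=1+\varepsilon(\theta_{i+1}-\theta_i+\delta_{i+1}-\delta_i)+O(\varepsilon^2).$$
Let primes denote the clocks after the last burst. From (15), (16), (18) and (19),
$$\log(\alpha_i'/\alpha_i)=\Lambda+\kappa\varepsilon^2(\delta_{i+1}-\delta_i)+O(\varepsilon^{11/4}),$$
where $\Lambda=\kappa\varepsilon+O(\varepsilon^2)$ does not depend on $i$. Thus $\alpha_i'=Ne^{\Lambda+\varepsilon(\theta_i+\tilde\delta_i)}$, with
$$\tilde\delta_i=(1-\kappa\varepsilon)\delta_i+\kappa\varepsilon\,\delta_{i+1}+O(\varepsilon^{7/4}).\tag{20}$$
Let $\bar\delta$ be the mean of the $\tilde\delta_i$. Put $N'=Ne^{\Lambda+\varepsilon\bar\delta}$ and $\delta'=\tilde\delta-\bar\delta\mathbf 1$. Then $N'=N+T+o(T)$, so stage $\lceil N'\rceil$ lies in slot $m$, after its burst.

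The linear part of (20) is a circulant matrix. On the vectors with sum zero, its eigenvalues are $1-\kappa\varepsilon+\kappa\varepsilon\zeta$, where $\zeta^m=1$ and $\zeta\ne1$. Its norm on this subspace is therefore at most $1-\omega''\varepsilon$, for some constant $\omega''>0$. For small $\varepsilon$ it follows that
$$\|\delta'\|\le(1-\omega''\varepsilon)\varepsilon^{1/2}+O(\varepsilon^{7/4})\le\varepsilon^{1/2}.$$
Finally, (18) gives
$$|\alpha_i'-\beta'_i|\le\varepsilon^{11/4}N+O(\varepsilon^4N)\le\varepsilon^{11/4}N',$$
because $N'-N$ is of order $\varepsilon N$. □

*Proof of Theorem 2, part 2* Fix a small $\varepsilon$ and take a regular history as the opening. By Lemma 8, the sequence of $m$ bursts described in Lemma 7 repeats forever.

In each repetition, $|u_1|/n$ takes a value $o(\varepsilon)$ and also a value $\kappa\varepsilon+o(\varepsilon)$. Since $u_1/n$ is a continuous function of $y(n)$, the process does not converge. Moreover, at every stage after the opening some $j$ has $|u_j|\ge T/(5m)$, while $u_j/n$ vanishes at $y^*$. So the equilibrium is not a limit point.

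Now keep $\varepsilon$ fixed and perturb the transitions and the payoffs of both players. The new rewards $\gamma_1$ and $-\gamma_2$ are $C^1$-close to $\gamma$. Define $u_i$ and $w_i$ from the new reward differences, using the same positive factors as before.

For a sufficiently small perturbation, this changes $\Phi_i$ and $\Psi_i$ in (12) by functions of $C^1$-norm at most $\varepsilon^4$. So (13) and (14) remain valid. The strategies excluded in Lemma 7 were inferior by a margin of order $\varepsilon^2$, and they remain inferior. Hence Lemmas 7 and 8 still hold, and the process does not converge. □

## 7 Concluding remarks

The results carry over to discounted games, with best replies required for all initial states. Let $p$ be any law, not necessarily irreducible, and let $\lambda\in(0,1)$ be the discount factor. Consider the irreducible law $\lambda p+(1-\lambda)\nu$, where $\nu$ is uniform on $S$. Its limiting average reward equals the normalized discounted reward under $p$, averaged over the initial states. The two games thus have the same stationary best replies, and Theorem 2 applies to the new law. In particular, the Corollary holds for every discount factor. Theorem 1 also describes a game with deterministic transitions and $\lambda=0.8$.

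By Lemma 4, the condition in Theorem 2 can be tested at any single pair of pure stationary strategies. The absence of a given arc from a state with at least two actions is a nontrivial algebraic condition on $p$. So if at least two states have two or more actions, then almost every law with $|A_s|=|B_s|$ falls under part 2.

Two questions remain. First, part 2 of Theorem 2 uses a suitably chosen opening, and we do not know whether the standard start suffices for every law, as it does in Theorem 1. Second, we have not classified the laws in which the players have different numbers of actions in some state. These include the games of perfect information.
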